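# Writing Capacity and Domatic Number Are NP-Hard to Approximate within (1−ε) ln n

Claude

*Autonomous unpublished manuscript*

**Abstract.** The writing capacity $C(G)$ of a memory with state transition graph $G$ is the largest domatic number of a subgraph of $G$. Wadayama, Izumi and Ono conjectured that it is hard in the same strong sense as the domatic number. We prove this with the optimal leading constant. For every $\varepsilon>0$ and every sufficiently large $d$, it is NP-hard to distinguish $d$-regular bidirectional graphs that have $d+1$ disjoint dominating sets from those with $C(G)\le(1+\varepsilon)d/\ln d$. Asymptotically, these are the two extreme values for a $d$-regular graph. The reduction is deterministic and allows $d\ge n^{1-\varepsilon}$, where $n$ is the number of nodes. Hence, unless P = NP, neither the writing capacity nor the domatic number can be approximated within $(1-\varepsilon)\ln n$ in polynomial time. For the domatic number, this factor was known under the stronger assumption $\mathrm{NP}\not\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$.

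## I. Introduction

In a rewritable memory with restricted state transitions, the writer must be able to reach a state representing any message in one step. Wadayama, Izumi and Ono [1] showed that designing such a code amounts to choosing a subgraph of the transition graph and partitioning it into dominating sets. They called this the *subgraph domatic partition* (subDP) problem, and its optimum the *writing capacity*.

They deduced NP-completeness from Kratochvíl's theorem [2] that it is NP-complete to decide whether a $d$-regular graph has $d+1$ disjoint dominating sets. This separates the values $d+1$ and $d$. They also gave a logarithmic approximation algorithm for bidirectional graphs. They conjectured, informally, that subDP shares the much stronger hardness known for the domatic number.

That hardness is due to Feige, Halldórsson, Kortsarz and Srinivasan [3], whose work is the closest to ours. They excluded a $(1-\varepsilon)\ln n$ approximation of the domatic number unless $\mathrm{NP}\subseteq\mathrm{DTIME}(n^{O(\log\log n)})$. For set cover, the corresponding theorem of Feige [4] was later derived from P ≠ NP [5], [6]. We know of no such derivation for the domatic number.

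In this paper we widen the gap "$d+1$ versus $d$" to "$d+1$ versus $(1+\varepsilon)d/\ln d$" for all large $d$, with the upper bound holding for every subgraph. This settles the conjecture and also bases the domatic number threshold on P ≠ NP.

Our approach addresses three obstacles.

1. A partition into $d+1$ dominating sets wastes no node. We therefore need a two-prover game whose perfect strategies use every answer equally often. This is a zero-knowledge property, as in [3], [7]. Polynomial-size zero-knowledge PCPs with constant soundness are known [8], but we need two queries and inverse polylogarithmic soundness. Section IV constructs such games.
2. Set cover reductions show that a small set leaves *some* node undominated, and a subgraph can omit that node. We need the color classes together to leave *almost every* tested node without some color. Section V gives an explicit construction of nearly linear size for this purpose.
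3. A small subgraph might encode an easy part of the instance. Section VI excludes this by expansion, while keeping the graph exactly regular.

## II. Preliminaries

### A. Notation and writing capacity

We write $[k]=\{1,\dots,k\}$. Random choices are uniform unless stated otherwise. Auxiliary symbols are local to each section.

An $\ell$-coloring of a directed graph is *valid* if every node sees all $\ell$ colors among itself and its out-neighbors. The *domatic number* $\gamma(G)$ is the largest such $\ell$. The *writing capacity* is
$$C(G)=\max_{\emptyset\ne\tilde G\subseteq G}\gamma(\tilde G).$$
In a bidirectional graph we regard two opposite arcs as one edge. If such a graph is $d$-regular, then
$$(1-o(1))\frac{d}{\ln d}\le\gamma(G)\le C(G)\le d+1\qquad(d\to\infty),\tag{1}$$
where the first inequality is proved in [3].

### B. Projection games

A *projection game* consists of a bipartite multigraph with sides $X$ (left) and $Y$ (right), a label set $\Sigma_v$ for each vertex, and a map $\pi_e:\Sigma_x\to\Sigma_y$ for each edge $e=xy$. A labeling satisfies $e$ if $\pi_e$ sends the label of $x$ to that of $y$. The *value* is the largest fraction of edges satisfied by one labeling. We regard the right label sets as subsets of one set $\Lambda$.

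**Definition 1.** A game is *$R$-uniform* if it is biregular, every left label set is $[R]$, and every $\pi_e$ sends the uniform distribution on $[R]$ to the uniform distribution on $\Sigma_y$. It is *full* if, moreover, there are $R$ labelings that satisfy all edges and give each left vertex $R$ different labels.

### C. Known results

We use the following results. All constructions in them are deterministic and take time polynomial in the sizes of their inputs and outputs.

**(K1) Two-query PCP [9].** From a 3CNF formula $\varphi$ and $0<\rho<1/2$ one can construct a biregular projection game with $(|\varphi|/\rho)^{O(1)}$ edges and labels of $\rho^{-O(1)}$ bits. Its value is $1$ if $\varphi$ is satisfiable and at most $\rho$ otherwise.

**(K2) Repetition at small value [6].** If a projection game has value at most $\rho$, its $k$-fold parallel repetition has value at most $(4\rho)^{k/4}$.

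**(K3) General repetition [10], [11].** If a two-player game has value at most $1-g$ and its two answers have $b$ bits in total, its $t$-fold parallel repetition has value at most $(1-g^3/6000)^{t/b}$.

This bound also holds when the referee's decision uses private coins. To see this, give the players independent random indices in $[K]$, and read the coins from the corresponding entry of a fixed, randomly chosen $K\times K$ array. There are $2^{O(K)}$ strategies and $K^2$ independent entries. By Hoeffding's inequality, with high probability the value grows by $o(1)$ as $K\to\infty$. The value of the $t$-fold game drops by at most $o(1)$, since the players may ignore the indices.

**(K4) Expanders [12], [13].** For every $n$ and $0<\lambda\le1/2$ one can construct $\lambda^{-O(1)}$ permutations of $[n]$ whose averaging operator is symmetric and has norm at most $\lambda$ on functions of mean zero. For $\lambda=1/2$, the frequency of a fixed set along a random walk with $k$ vertices exceeds its density by $\rho$ with probability at most $2e^{-\Omega(\rho^2k)}$.

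**(K5) Almost independence [14].** From $O(k+\log\log M+\log(1/\delta))$ random bits one can generate $M$ bits, any $k$ of which are within total variation distance $\delta$ of uniform.

**(K6) Extractors [15].** For $k\le n$ and $\delta>0$ there is a polynomial-time map $\mathrm{Ext}(u,y)$ with $n$-bit input $u$, seed $y$ of $O(\log(n/\delta))$ bits, and any prescribed output length up to $k/2$. Its output is within distance $\delta$ of uniform whenever $u$ has min-entropy at least $k$ and $y$ is uniform and independent of $u$.

## III. Main contributions

**Theorem 1 (Extremal gap).** There is an absolute constant $c$ such that for every $0<\varepsilon<1$ there are an integer $d_0$ and a deterministic algorithm with the following property. Given a 3CNF formula $\varphi$ and an integer $d\ge d_0$, it runs in time polynomial in $|\varphi|$ and $d$. It outputs a $d$-regular bidirectional graph $G$ with at most $|\varphi|^cd^{1+\varepsilon}$ nodes such that

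- if $\varphi$ is satisfiable, then $\gamma(G)=C(G)=d+1$;
- otherwise, $\gamma(G)\le C(G)\le(1+\varepsilon)d/\ln d$.

By (1), the first value cannot be increased, and $1+\varepsilon$ cannot be replaced by a constant below $1$.

**Theorem 2 (Inapproximability).** Let $0<\varepsilon<1$. Unless P = NP, neither $C(G)$ nor $\gamma(G)$ can be approximated in polynomial time within

- $(1-\varepsilon)\ln n$ on regular bidirectional graphs with $n$ nodes, or
- $(1-\varepsilon)\ln d$ on $d$-regular bidirectional graphs, for any fixed $d$ that is large enough in terms of $\varepsilon$.

Section VII shows that known techniques attain the factor $(1+o(1))\ln n$ for $C(G)$ on all directed graphs, up to the loss of one color.

## IV. Full projection games

The purpose of this section is the following lemma.

**Lemma 1 (Full games).** For all large $L$, one can construct from $\varphi$, in time $|\varphi|^{O(1)}e^{O(\sqrt L)}$, an $R$-uniform game with these properties:

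- $R$, $|\Lambda|$ and both degrees are $e^{O(\sqrt L)}$, and the left degree divides the right degree;
- the game is full if $\varphi$ is satisfiable, and has value at most $L^{-10}$ otherwise.

The implied constants are absolute.

Let $\rho>0$ be small. In this section $P$ stands for any quantity bounded by $\rho^{-O(1)}$.

### A. Degree reduction

Start with the game of (K1) for the parameter $\rho/4$. By duplicating left labels and adding unused right labels, assume that all label sets are $\mathbb F_2^m$, where $1\le m\le P$. We reduce the degrees by standard sampling arguments.

First put a constant-degree expander on the set of edges at each left vertex $x$. Replace $x$ by one copy for each walk with $k$ vertices, and give that copy the $k$ edges on the walk. For a suitable $k\le P$, (K4) and a union bound over the $2^m$ labels show that the value grows by at most $\rho/4$.

Next take the permutations $\psi$ of (K4), with $\lambda=\rho/4$, on the set of edges at each right vertex $y$. Replace $y$ by one copy for each such edge $e$, and give that copy the edges $\psi(e)$. For a fixed labeling, let $\mu_b$ be the fraction of edges at $y$ projecting to $b$, and let $\nu_b$ be the fraction of copies labeled $b$. The satisfied fraction is at most
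$$\sum_b\bigl(\mu_b\nu_b+\lambda\sqrt{\mu_b\nu_b}\bigr)\le\max_b\mu_b+\lambda.$$

We obtain a biregular game $\mathcal G$ of size $|\varphi|^{O(1)}2^P$ with both degrees at most $P$. Its value is $1$ if $\varphi$ is satisfiable and at most $\rho$ otherwise. Let $\Delta$ be its right degree.

### B. Masking the right labels

Let $F$ be a field of characteristic two with $4m/\rho\le|F|<8m/\rho$. For $b\in\mathbb F_2^m$, put $p_b(\omega)=\sum_{i=1}^m b_i\omega^i$.

A *query* at $x$ is a pair $j=(e,\omega)$, where $e=xy$ is an edge and $\omega\in F$. Define $h_j(a)=p_{\pi_e(a)}(\omega)$. Given a function $v:Y\times F\to F$, put $v_j=v(y,\omega)$ and
$$\alpha_x=\max_{a\in\mathbb F_2^m,\ s\in F}\ \Pr_{j\text{ at }x}\,[h_j(a)+s=v_j].$$

**Lemma 2.** If $\mathcal G$ has value at most $\rho$, then $\mathbb E_x\alpha_x\le3\sqrt\rho$ for every $v$.

(Proof) Two distinct polynomials of the form $p_b+s$ agree on at most a $\rho/4$ fraction of $F$. List at $y$ those that agree with $v(y,\cdot)$ on at least a $\sqrt\rho$ fraction. The list has at most $2/\sqrt\rho$ members. Indeed, $k=\lceil2/\sqrt\rho\rceil$ agreement sets would have a union of density at least $k\sqrt\rho-\binom k2\rho/4>1$.

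Label $x$ by $a$, where $(a,s)$ attains $\alpha_x$. Label $y$ by the $b$ of a random member of its list, if the list is nonempty. An edge for which $p_{\pi_e(a)}+s$ is listed is satisfied with probability at least $\sqrt\rho/2$. Such edges therefore form at most a $2\sqrt\rho$ fraction. Every other edge has agreement below $\sqrt\rho$. □

### C. Hiding the left labels

We use a splitting identity from instance hiding and multiparty communication [16], [17]. The function $h_j$ is a polynomial over $F$ of degree at most $m$ in the bits of $a$. After substituting $a=z_0+\dots+z_m$, each monomial omits at least one of the $m+1$ vectors. Hence
$$h_j(z_0+\dots+z_m)=\sum_{i=0}^m g_{j,i}(z_{-i}),\qquad z_{-i}=(z_{i'})_{i'\ne i},\tag{2}$$
for functions $g_{j,i}$ computable in time $2^P$.

A *table* at $x$ assigns values to the following *cells*:

- $Z_i\in\mathbb F_2^m$ and $S_i\in F$, for $0\le i\le m$;
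- $U_{j,i}\in F$, for each query $j$ at $x$ and $0\le i\le m+1$;
- $W_{j,i}$, holding a triple $(z_{-i},s,u)\in(\mathbb F_2^m)^m\times F^2$, for each query $j$ at $x$ and $0\le i\le m$.

The number $M\le P$ of cells is the same for every $x$.

For each query $j$ we define directed *$j$-links* between cells. Given an element $v\in F$, each link carries a map from values of its tail to values of its head.

- From $W_{j,i}$ there are links to $Z_{i'}$ for $i'\ne i$, and to $S_i$, $U_{j,i}$ and $U_{j,i+1}$. They send $(z_{-i},s,u)$ to $z_{i'}$, $s$, $u$ and $u+g_{j,i}(z_{-i})+s$, respectively.
- From $U_{j,0}$ there is a link to $U_{j,m+1}$, which sends $u$ to $u+v$.

Each of these maps sends the uniform distribution to the uniform distribution. By (2), a table respecting all $j$-links satisfies
$$v=h_j\Bigl(\sum_iZ_i\Bigr)+\sum_iS_i.\tag{3}$$

Put $r=m+\log_2|F|$ and $H=4r(m+3)$. Take each $j$-link twice, and add loops carrying the identity map until every cell has exactly $H$ ends of $j$-links. At each cell, at most a $1/(2r)$ fraction of these ends belong to non-loops.

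Let $t$ be an integer to be chosen. A *$j$-frame* is a $t$-tuple of $j$-links. A *corner* of a frame is a choice of one end of each link, so it lies at a $t$-tuple $q$ of cells. A *filling* assigns a value to the tail in each of the $t$ coordinates. Together with $v$, it determines a $t$-tuple of values at every corner.

**Lemma 3 (Decoding).** There is $t\le P$ with the following property. Fix $x$, the values $v_j$, a filling for every pair of a query $j$ and a $j$-frame, and a function $\tau$ assigning a tuple of values to each $t$-tuple of cells. Choose a random query, frame and corner. Then the probability $\delta$ that the values at the corner agree with $\tau$ is at most $\sqrt{2\alpha_x}+\rho$.

(Proof) The corners form a biregular multigraph between the tuples $q$ and the pairs (query, frame). Take a random walk of $2r$ steps from a random tuple. Let $\mathsf B$ be the one-step operator with the disagreeing corners deleted. With respect to the uniform probability measures, the probability that the walk uses only agreeing corners is
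$$\langle1,(\mathsf B^*\mathsf B)^r1\rangle\ge\|\mathsf B1\|^{2r}\ge\delta^{2r},\tag{4}$$
by the spectral theorem and Jensen's inequality.

Each tuple has exactly $H^t$ corners for each query. Thus the queries $j_1,\dots,j_r$ on the walk are independent and uniform. Given them, the $t$ coordinates are independent copies of the walk with $t=1$. There are $2^r$ pairs $(a,s)$, so with probability at least $1-(2\alpha_x)^r$ no pair satisfies $h_{j_i}(a)+s=v_{j_i}$ for all $i$. Fix such a sequence of queries.

Consider the following two-player game. The referee runs the walk with $t=1$, sends its first cell to one player and its last cell to the other, and receives two values. The referee accepts if they extend to a sequence of values along the walk that respects each crossed link and is unchanged whenever the cell is unchanged.

Each player's strategy is a table. If the two tables differ at some cell, the players lose when the walk starts there and uses only loops. This has probability at least $1/(2M)$. If the tables coincide, then by (3) they violate a $j_i$-link for some $i$. With probability at least $1/(2MH)$, the walk starts at its tail, crosses it or its twin at stage $i$, and otherwise uses loops. So the game has value at most $1-1/(2MH)$.

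Its answers have at most $P$ bits. By (K3), for a suitable $t\le P$ its $t$-fold repetition has value at most $\rho^{2r}$. Players who answer according to $\tau$ win the repeated game whenever all $2r$ corners agree. Together with (4), this gives $\delta^{2r}\le(2\alpha_x)^r+\rho^{2r}$, and the lemma follows. □

### D. Proof of Lemma 1

We combine the tables following the composition scheme of Dinur and Harsha [18].

*Construction.* A right vertex of the new game is a triple $(x,\kappa,q)$, where $\kappa\in[\Delta^2]$ and $q$ is a $t$-tuple of cells at $x$. Its label is a tuple of values for $q$.

Let $e_l=x_ly$, for $l\in[\Delta]$, be the edges of $\mathcal G$ at $y$. A left vertex consists of $y$, an element $\omega\in F$, distinct $\kappa_1,\dots,\kappa_\Delta\in[\Delta^2]$, and an $(e_l,\omega)$-frame for each $l$. Its label consists of one element $v\in F$ and a filling of each frame.

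Each corner of the $l$th frame, lying at $q$, gives an edge to $(x_l,\kappa_l,q)$. The projection returns the values at that corner. This game is biregular, and its projections send uniform labels to uniform labels. Its degrees and label sets have size at most $2^P$.

*Soundness.* Suppose that $\mathcal G$ has value at most $\rho$. Then $\Delta\ge1/\rho$, since one edge at each right vertex can always be satisfied. Fix the right labels of the new game. Let $A_l(v)\in[0,1]$ be the largest fraction of agreeing corners over all fillings of the $l$th frame.

Independent choices of the $\kappa_l$ are distinct with probability at least $1/2$. Hence the satisfied fraction is at most
$$2\,\mathbb E\max_{v\in F}\frac1\Delta\sum_lA_l(v),$$
where the $\kappa_l$ are now independent. For fixed $(y,\omega)$ the functions $A_l$ are independent. By Hoeffding's maximal inequality, exchanging the maximum with the conditional expectation costs at most $\sqrt{\ln|F|/(2\Delta)}$.

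Let $v(y,\omega)$ maximize that conditional expectation. A random triple $(y,\omega,l)$ gives a random query at a random $x$. Applying Lemma 3 to each $(x,\kappa)$, and then Lemma 2, bounds the satisfied fraction by
$$2\Bigl(\mathbb E_x\sqrt{2\alpha_x}+\rho+\sqrt{\rho\ln|F|/2}\Bigr)=O(\rho^{1/4}).$$

*Completeness.* Suppose that the labels $a(x),b(y)$ satisfy $\mathcal G$. Choose one random $s\in F$. Independently for each $\kappa$ and each of the $t$ coordinates, choose random $z_1,\dots,z_m\in\mathbb F_2^m$ and $s_1,\dots,s_m,u\in F$.

These define a table at every $x$. Put $Z_i=z_i$ and $S_i=s_i$ for $i\ge1$, and
$$Z_0=a(x)+\sum_{i\ge1}z_i,\qquad S_0=s+\sum_{i\ge1}s_i,\qquad U_{j,0}=u.$$
Fill in the other cells so that the links leaving the cells $W_{j,i}$ are respected. Read all labels and fillings from these tables, and take $v=p_{b(y)}(\omega)+s$. By (2), every edge is satisfied.

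Given $s$, each single cell of a table is uniformly distributed. A left label reads only one cell for each pair of $\kappa$ and a coordinate, because its $\kappa_l$ are distinct. Its fillings are therefore jointly uniform given $s$. Since $v$ is a uniform function of $s$, the whole label is uniform.

Let $R\le2^P$ be the number of outcomes of these random choices. It is a power of two that does not depend on whether $\varphi$ is satisfiable. The size of each left label set is a power of two not exceeding $R$. Duplicate the labels evenly until each left vertex has $R$ of them. The game is then $R$-uniform, and it is full if $\varphi$ is satisfiable.

*Parameters.* Take $\rho=L^{-\beta}$, with an absolute $\beta>0$ so small that all the quantities $P$ are at most $\sqrt L$. By (K2), a constant number of parallel repetitions reduces the soundness to $L^{-10}$. Repetition preserves uniformity and fullness, with $R$ replaced by its power. Finally, replace each left vertex by as many copies as its degree. This gives the divisibility condition and preserves the other properties. □

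## V. Maps that avoid one of many terms

Let $D\ge2$ be a power of two and let $\mathbb G=\mathbb F_2^{\log_2D}$. A *term* on a set $\mathcal U$ of variables is a partial function $Q$ from $\mathcal U$ to $\mathbb G$. Its *width* is the size of its domain. Terms are *disjoint* if their domains are. A map $f:\mathcal U\to\mathbb G$ *avoids* $Q$ if $f(u)\ne Q(u)$ throughout the domain of $Q$.

**Lemma 4 (Avoidance).** Fix $D$ and $0<\eta<1/10$. For large $T$ and $|\mathcal U|\le T^2$, one can construct maps $f_1,\dots,f_T:\mathcal U\to\mathbb G$ in time polynomial in $T$ with the following property. For every collection of at least $T^{1-\eta}$ disjoint terms, each of width at most
$$w=(1-10\eta)(D-1)\ln T,$$
all but a $(\ln T)^{-10}$ fraction of the maps avoid some term in the collection.

Splitting the variables into buckets is an idea of Naor, Schulman and Srinivasan [19]. Our reuse of a seed across buckets is in the spirit of Nisan and Zuckerman [20].

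### A. Construction

Put $L=\ln T$. Choose a power of two $B$ such that $s=w/B$ lies in $[(\ln L)^2,2(\ln L)^2)$, and put
$$s'=(1+\eta)s,\qquad p=e^{-s'/(D-1)}=L^{-\omega(1)}.$$
A uniformly random map avoids a term $\tau$ of width at most $s'$ with probability $p_\tau\ge p$.

*Tags and buckets.* Take a field of characteristic two and size $q\in[L^{30},2L^{30})$. Regard the variables as distinct binary polynomials of degree $O(L)$. The *tag* of a variable is its value at one common random point of the field.

Apply a random polynomial of degree less than $k=\lceil\eta s/2\rceil$ to the tags. The first $\log_2B$ bits of the result assign each variable to one of $B$ *buckets*. The point and the polynomial form the *splitting seed*, which has $o(L)$ bits.

*Names.* Group the buckets into $B/r$ *rounds* of $r$ buckets each, where $r$ is a constant power of two fixed below. For $j\in[r]$, take an extractor $\mathrm{Ext}_j$ on the variables with min-entropy $\lfloor\eta\log_2T\rfloor$, error $L^{-20}$, seed length $O(\log L)$ and output length $\lceil s\rceil^{2j}$.

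Each round has its own extractor seeds $y_1,\dots,y_r$. A variable $u$ in its $j$th bucket receives the *name*
$$(\mathrm{tag}(u),\ \mathrm{Ext}_j(u,y_j)).$$

*Values.* By (K5), there is a family of maps $\Gamma_\sigma$ from the possible names to $\mathbb G$ whose values on any set of at most $2s'$ names are within distance $p^3$ of uniform. We take $\sigma$ in a field $\mathbb K$ of characteristic two, large enough to contain a set $I$ of size $\lceil p^{-1-\eta}\rceil$. The double logarithm of the number of names is $o(s)$. So for large $T$ we may take $\log_2|\mathbb K|\le c_Ds$, where $c_D$ depends only on $D$. Fix $r\ge2c_DD/\eta$.

Each round also has seeds $h=(h_0,h_1)\in\mathbb K^2$ and $x_1,\dots,x_r\in I$. A variable in its $j$th bucket receives the value of $\Gamma_{h_0+h_1x_j}$ at its name. Thus a complete choice of seeds defines a map $\mathcal U\to\mathbb G$.

*Size.* Over all rounds, the seeds $x_j$ have at most
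$$2^BT^{(1+\eta)^2(1-10\eta)}\le T^{1-8\eta+o(1)}$$
values. The seeds $h$ have at most $2^{2c_Dw/r}\le T^\eta$ values. The other seeds have $o(L)+O(B\log L)=o(L)$ bits. So there are at most $T^{1-6\eta}$ complete seeds, even if each $x_j$ is allowed an extra value $\perp$.

List the maps cyclically to obtain $f_1,\dots,f_T$. This at most doubles the fraction of exceptional maps.

### B. Proof of Lemma 4

We may assume that no term is empty. We will generate a seed from a random term so that the seed avoids that term, and show that the seed is nevertheless almost uniform.

*Splitting the terms.* Two variables of a given term have equal tags with probability $O(L^{-27})$. When the tags are distinct, the buckets are $k$-wise independent. Counting $k$-subsets shows that a given bucket receives more than $s'$ of the term's variables with probability at most
$$\Bigl(\frac{s}{s'-k+1}\Bigr)^k\le(1+\eta/2)^{-k}=L^{-\omega(1)}.$$
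By Markov's inequality, for all but an $O(L^{-27})$ fraction of the splitting seeds, at least half of the terms have distinct tags and at most $s'$ variables in each bucket. Fix such a splitting seed and keep only those terms.

*The experiment.* Choose a random remaining term $Q$. In each round, choose $y_1,\dots,y_r$ and $h$ uniformly. Let $\tau_j$ be the part of $Q$ in the $j$th bucket, with variables replaced by names. It is a term of width at most $s'$. Independently for each $j$, choose $x_j$ uniformly among those $x\in I$ for which $\Gamma_{h_0+h_1x}$ avoids $\tau_j$. If there is none, put $x_j=\perp$.

Every outcome without $\perp$ defines a map avoiding $Q$. It therefore suffices to show that the resulting seeds are within total variation distance $O(L^{-19})$ of uniform.

Consider one round, and call the seeds of the earlier rounds the *history*. Histories of probability less than $T^{-1+5\eta}$ have total probability at most $T^{-\eta}$. Condition on any other history. Then each value of $Q$ has probability at most
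$$2T^{-1+\eta}/T^{-1+5\eta}\le T^{-2\eta}.\tag{5}$$

Fix $j$, and call $\chi=(y_1,\dots,y_r,\tau_1,\dots,\tau_{j-1})$ the *context*. Given $\chi$ and $h$, the seeds $x_1,\dots,x_{j-1}$ are independent of $x_j$. By convexity, the expected distance from uniform of $x_j$ given all preceding seeds is at most its expected distance given $(\chi,h)$. We bound the latter.

*Heavy names are rare.* A name is *heavy* for $\chi$ if it occurs in $\tau_j$ with conditional probability greater than $p^3/s'$. Each context has at most $s'^2/p^3=2^{O(s)}$ heavy names, and there are $2^{O(s^{2j-1})}$ contexts. Hence the second components of all heavy names form a set $\mathcal H$ of density at most $L^{-20}$ among the strings of length $\lceil s\rceil^{2j}$.

Fewer than $T^\eta$ variables $u$ satisfy $\Pr_y[\mathrm{Ext}_j(u,y)\in\mathcal H]>2L^{-20}$, since otherwise the uniform distribution on them would violate the extractor property. By (5) and disjointness, $Q$ contains such a variable with probability at most $T^{-\eta}$.

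Let $\beta_\chi$ be the conditional probability that $\tau_j$ contains a name heavy for $\chi$. As $y_j$ is independent of $Q$,
$$\mathbb E\beta_\chi\le T^{-\eta}+2s'L^{-20}.\tag{6}$$

*A second moment bound.* Fix $\chi$, and let $\tau,\tau'$ be independent samples of $\tau_j$ given $\chi$. Put
$$\phi_\tau(\sigma)=\mathbf 1[\Gamma_\sigma\text{ avoids }\tau]/p_\tau.$$
Then $|\mathbb E_\sigma\phi_\tau-1|\le p^2$. The quantity $\mathbb E_\sigma(\phi_\tau-1)(\phi_{\tau'}-1)$ is at most $3p$ for disjoint terms, and at most $p^{-2}$ always. If $\tau$ has no heavy name, then $\tau'$ meets it with probability at most $p^3$.

It follows that the function
$$\mathbb E_\tau\bigl[\mathbf 1[\tau\text{ has no heavy name}]\,(\phi_\tau-1)\bigr]$$
has second moment at most $4p$. Since $\mathbb E_\sigma|\phi_\tau-1|\le3$ for every $\tau$,
$$\mathbb E_\sigma\bigl|\mathbb E_\tau\phi_\tau(\sigma)-1\bigr|\le2\sqrt p+3\beta_\chi.\tag{7}$$

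*The distribution of $x_j$.* The seed $h$ is independent of $(\chi,\tau_j)$. The points $h_0+h_1x$, for $x\in I$, are uniform and pairwise independent. Thus $m_\tau(h)=\mathbb E_{x\in I}\phi_\tau(h_0+h_1x)$ satisfies
$$\mathbb E_h|m_\tau(h)-1|\le p^2+\sqrt{2/(p|I|)}\le2p^{\eta/2}.\tag{8}$$

Given $\tau_j=\tau$ and $h$, the density of $x_j$ on $I$ is $\phi_\tau(h_0+h_1x)/m_\tau(h)$, or zero if $m_\tau(h)=0$. Its $L^1$ distance from $x\mapsto\phi_\tau(h_0+h_1x)$ is at most $|m_\tau(h)-1|$. By (6)–(8), the expected distance of $x_j$ from uniform given $(\chi,h)$ is at most
$$2p^{\eta/2}+2\sqrt p+3\,\mathbb E\beta_\chi=O(sL^{-20}).$$

The seeds $y_j$ and $h$ are exactly uniform given the history. Summing over all buckets, and including the exceptional histories, bounds the total distance by $O(BsL^{-20})+BT^{-\eta}=O(L^{-19})$. □

## VI. Proof of Theorem 1

Put $L=\ln d$. Fix a power of two $D$ and $0<\eta<1/10$ with
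$$\frac{D}{(D-1)(1-10\eta)}\le1+\frac\varepsilon2,\tag{9}$$
and let $\mathbb G=\mathbb F_2^{\log_2D}$. Take the game of Lemma 1. All asymptotics below are for $d\to\infty$ with $\varepsilon$ fixed, and are uniform in $\varphi$.

### A. Tests

Write the left and right degrees as $d_X$ and $md_X$, and put $Z=Y\times\mathbb Z_m$. Distribute the edges at each $y$ evenly among the $m$ elements $(y,b)$. The resulting $d_X$-regular multigraph between $X$ and $Z$ splits into $d_X$ perfect matchings.

Let $\mathcal C=[d_X]\times\mathbb Z_m$. For $z=(y,b)$ and $c=(c',c'')\in\mathcal C$, let $e(z,c)$ be the edge of the $c'$th matching at $(y,b+c'')$, and let $x(z,c)$ be its left end. For fixed $c$, the map $z\mapsto x(z,c)$ is a bijection onto $X$. For fixed $z$, the edge $e(z,c)$ runs once through all edges at $y$.

Put $U=X\times\mathbb G\times[R]$. A *test* is a pair $\theta=(z,\mathbf c)\in Z\times\mathcal C^{\mathbb G}$. Its *scope* is
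$$U(\theta)=\{(x(z,c_l),l,a):l\in\mathbb G,\ a\in[R]\}.$$
We say that $(x(z,c_l),l,a)$ lies in *layer* $l$ and *shows* the symbol $\pi_{e(z,c_l)}(a)$.

As in Feige's partition systems [4], a map $f:\Lambda\to\mathbb G$ selects part of the scope. Let $U(\theta,f)$ consist of the elements whose layer $l$ and symbol $b$ satisfy $f(b)=l$. Two properties follow.

- **(a)** $|U(\theta,f)|=R$. Indeed, each $b\in\Sigma_y$ is shown $R/|\Sigma_y|$ times in every layer.
- **(b)** For fixed $\mathbf c$, the scopes partition $U$. Each scope is in turn partitioned by the sets $U(\theta,f+g)$ with $g\in\mathbb G$.

### B. Sampling the tests

Let $\Psi$ be the list of permutations of $Z$ given by (K4) with $\lambda=L^{-5}$. Identify $\Omega=\mathcal C^{\mathbb G}\times\Psi$ with a cyclic group, and put $k=\lceil10\log_2L\rceil$. Then $|\Omega|^{k+1}=e^{O(\sqrt L\log L)}=d^{o(1)}$. By division with remainder, write
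$$d+1=TR+r_0,\qquad T=|\Omega|^{k+1}T_0,\qquad0\le r_0<R|\Omega|^{k+1}.$$
Here $T_0=d^{1-o(1)}$.

Consider a pair $\xi=(z,\alpha)\in Z\times\Omega^{k+1}$ and an index $j\in[T]$ whose last $k$ binary digits are $j_1,\dots,j_k$. Read $\alpha_0+\sum_ij_i\alpha_i\in\Omega$ as a pair $(\mathbf c,\psi)$, and define the test $\theta_j(\xi)=(\psi(z),\mathbf c)$. For random $\xi$, each $\theta_j(\xi)$ is uniform.

**Lemma 5 (Sampling).** Let $F_1,\dots,F_T$ map tests to $[0,1]$, and put $\bar F(\xi)=\frac1T\sum_jF_j(\theta_j(\xi))$. Then $\operatorname{Var}\bar F\le3L^{-10}\,\mathbb E\bar F$.

(Proof) Let $V_j=\operatorname{Var}F_j\le\mathbb EF_j$. If $j\not\equiv j'\pmod{2^k}$, the two tests are independent given $z$. By the choice of $\Psi$, the conditional expectation of $F_j(\theta_j)$ given $z$ has variance at most $L^{-10}V_j$. The covariance is therefore at most $L^{-10}(V_j+V_{j'})/2$.

Otherwise the covariance is at most $(V_j+V_{j'})/2$, and each $j$ is congruent to at most $2TL^{-10}$ indices. Summing over all pairs gives the bound. □

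### C. The graph

Let $f_\sigma$, for $\sigma\in[T_0]$, be the maps of Lemma 4 with parameter $T_0$ on the variables $[T]\times\Lambda$. There are at most $T_0^2$ variables, as required. Identify each $i\in[T]$ with a pair $(\alpha,\sigma)\in\Omega^{k+1}\times[T_0]$.

The main nodes of $G$ form two disjoint sets of equal size,
$$A=[T]\times Z\times\mathbb G\times[R],\qquad B=[T]\times X\times\mathbb G\times[R].$$
A *block* is a set of $R$ nodes that differ only in the last coordinate. There are three kinds of edges.

1. Each block is a clique.
2. For $i=(\alpha,\sigma)$ and every $j\ne i$, the block $(i,z,g)$ of $A$ is completely joined to
$$\{j\}\times U\bigl(\theta_j(z,\alpha),\ f_\sigma(j,\cdot)+g\bigr)\subseteq B.\tag{10}$$
These are the *cross edges*.
3. In each of $A$ and $B$, group together the $TR$ nodes having the same two middle coordinates. Each group is completely joined to its own clique of $r_0$ new *padding nodes*.

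By (a), a node of $A$ has $(T-1)R$ cross neighbors. By (b), for fixed $i\ne j$ the sets (10) partition $\{j\}\times U$ as $(z,g)$ varies. So a node of $B$ with first coordinate $j$ is joined to exactly one block of $A$ for each $i\ne j$.

Every main node and every padding node therefore has degree $TR+r_0-1=d$. The number of nodes is $2D|X|(d+1)\le|\varphi|^{O(1)}d^{1+o(1)}$, and the construction takes polynomial time.

### D. Satisfiable formulas

Index the labelings of the full game by $\kappa\in[R]$. Use the colors $[T]\times[R]$ and $r_0$ extra colors.

- Color $(i,z,g,a)\in A$ with $(i,a)$.
- Color $(j,x,l,a)\in B$ with $(j,\kappa)$, where $\kappa$ is the labeling that gives $x$ the label $a$.
- Use all the extra colors on each padding clique.

A block with first coordinate $i$ contains all colors $(i,\cdot)$. In a scope $\{j\}\times U(\theta)$, the color $(j,\kappa)$ occurs once in each layer. All these occurrences show the same symbol, since the labeling $\kappa$ satisfies every edge. Exactly one of them therefore lies in (10), so (10) contains all colors $(j,\cdot)$.

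Thus every node sees all $d+1$ colors, and $\gamma(G)=C(G)=d+1$.

### E. Unsatisfiable formulas

Suppose that a subgraph with node set $S$ has a valid coloring with $\ell\ge(1+\varepsilon)d/L$ colors. Let $\mu_A$ and $\mu_B$ be the densities of $S$ in $A$ and $B$. We derive incompatible bounds on $\mu_A$.

*The subgraph is large.* Put $r_1=R+r_0=d^{o(1)}$. A main node sees at most $r_1$ colors without using cross edges. Hence every main node in $S$ has at least $\ell-r_1\ge TR/L$ cross neighbors in $S$. Since $\ell>r_0$, the set $S$ contains a main node. So both densities are positive, and counting the cross edges within $S$ gives $\mu_A\ge\mu_B/L$.

Let $F_j(\theta)$ be the density of $S$ in $\{j\}\times U(\theta)$. By (b), $\mathbb E\bar F=\mu_B$. If a node of $S\cap A$ has parameters $\xi=(z,\alpha)$, then $\bar F(\xi)\ge1/(DL)$. If $\mu_B\le1/(2DL)$, then Lemma 5 and Chebyshev's inequality give
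$$\mu_A\le\Pr[\bar F\ge1/(DL)]\le12D^2L^{-8}\mu_B<\mu_B/L,$$
which is impossible. Consequently
$$\mu_A\ge\frac1{2DL^2}.\tag{11}$$

*Few colors clash.* A color *clashes* at $(j,\theta)$ if it occurs at most $DL$ times in $\{j\}\times U(\theta)$, and two of these occurrences lie in different layers and show the same symbol.

Fix $j$ and two layers $l\ne l'$. We construct two random left labelings of the game by the min-wise sampling rule of Broder [21]. Order all colors at random. In each block $(j,x,l)$ meeting $S$, take the first color present and a random node of that color. Its last coordinate is the label of $x$. Blocks missing $S$ give arbitrary labels. Define the second labeling from layer $l'$, using the same order.

In a random test, the edges $e(z,c_l)$ and $e(z,c_{l'})$ are independent random edges at a random right vertex. The two labels project to the same symbol with probability at most $L^{-10}$, because the second projection defines a randomized right labeling.

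On the other hand, consider a color that clashes in these two layers. It is first among the colors of the two blocks with probability at least $1/(2R)$. Given this, a clashing pair is selected with probability at least $(DL)^{-2}$. These events are disjoint for different colors. So the expected number of such colors in a random test is at most $2RD^2L^{-8}$.

Sum over pairs of layers and over $j$. The expected number of colors that clash at some $(j,\theta_j(\xi))$ is at most $D^4TRL^{-8}$. Call $\xi$ *good* if this number is at most $TR/L^2$. By Markov's inequality, all but a $D^4L^{-6}$ fraction of the pairs $\xi$ are good.

*The subgraph is small.* Fix a good $\xi$. The set $V_\xi=\bigcup_j\{j\}\times U(\theta_j(\xi))$ has $TDR$ nodes. Put $w=(1-10\eta)(D-1)\ln T_0\le DL$. By (9), the number of colors occurring more than $w$ times in $V_\xi$ is at most
$$TDR/w\le(1+\varepsilon/2+o(1))\,d/L.$$
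So at least $\varepsilon d/(3L)$ colors occur at most $w$ times in $V_\xi$ and clash at no $(j,\theta_j(\xi))$.

Each of these colors defines a term of width at most $w$. An occurrence with first coordinate $j$, symbol $b$ and layer $l$ assigns the value $l$ to the variable $(j,b)$. This is well defined because the color does not clash. If $f_\sigma+g$ avoids the term, then by (10) the color appears on no cross neighbor of the block $((\alpha,\sigma),z,g)$.

Each variable belongs to at most $DR$ of these terms. A greedy choice therefore gives at least
$$\frac{\varepsilon d}{3L(1+wDR)}=d^{1-o(1)}$$
disjoint terms. Divide them into $2r_1+2$ collections, each of size at least $T_0^{1-\eta}$.

Fix $g$, and apply Lemma 4 to each collection with its values shifted by $g$. By Markov's inequality, for all but a $2(\ln T_0)^{-10}$ fraction of the $\sigma$, the map $f_\sigma+g$ avoids a term in at least $r_1+1$ of the collections. The cross neighbors of the corresponding block then lack at least $r_1+1$ colors, so no node of that block belongs to $S$. Hence
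$$\mu_A\le D^4L^{-6}+2(\ln T_0)^{-10}=O(L^{-6}).$$
This contradicts (11) for large $d$, and Theorem 1 follows. □

## VII. Approximation threshold

### A. Proof of Theorem 2

Apply Theorem 1 with $\varepsilon'=\varepsilon/4$. For both $C$ and $\gamma$, the ratio between the two cases exceeds $\ln d/(1+\varepsilon')$. Taking $d$ fixed proves the second assertion.

For the first, take $d=\max\{d_0,\lceil|\varphi|^{c/\varepsilon'}\rceil\}$. The reduction runs in polynomial time, and $n\le d^{1+2\varepsilon'}$. The ratio then exceeds
$$\frac{\ln n}{(1+\varepsilon')(1+2\varepsilon')}>(1-\varepsilon)\ln n.\qquad\square$$

### B. A matching algorithm

The following combines the core computation of [1] with the random coloring of [3].

**Proposition 1.** Given a directed graph with $n$ nodes, one can find in deterministic polynomial time a subgraph with a valid coloring that uses at least $(1-o(1))C(G)/\ln n-1$ colors, as $n\to\infty$.

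(Proof) Repeatedly delete a node of least out-degree. One of the graphs encountered has the largest minimum out-degree $\delta$ of any subgraph, and $C(G)\le\delta+1$. Put $k=\lfloor(\delta+1)/\ln(n\ln n)\rfloor$. If $k\le1$, use one color.

Otherwise color this subgraph at random with $k$ colors. The expected number of pairs consisting of a node and a color it does not see is at most $nke^{-(\delta+1)/k}\le k/\ln n$. The method of conditional expectations finds a coloring with at most that many pairs. Merging the defective colors into a color seen by every node leaves a valid coloring with at least $(1-1/\ln n)k$ colors. □
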